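# DISCOUNTING THE LIKELIHOOD: A SHORT PROOF OF THE FACTORIZATION PRINCIPLE FOR SINGULAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A singular model whose likelihood factors through a regular model of dimension $d_{\rm eff}$ learns like the smaller model: its real log-canonical threshold and its singular fluctuation both equal $d_{\rm eff}/2$. The existing proof of this *factorization principle* quotes Watanabe's asymptotic theory for the hard part, convergence in expectation. We give a short proof from first principles. We multiply the likelihood by a single factor that depends only on the data. The posterior does not change, but the expected likelihood now decays exponentially away from the truth, and Jensen's inequality and dominated convergence finish the argument. The proof differentiates the log-likelihood once, at one point, and uses no resolution of singularities, empirical process theory, or point estimator.

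## 1 INTRODUCTION

Neural networks have many parameter settings for each function they compute, so counting parameters does not predict how they generalize. Singular learning theory replaces the count by two invariants, $\lambda$ and $\nu$ (Watanabe, 2009a). Anonymous (2026) showed that both equal half the dimension of the function class when that class is regular at the truth and carries a continuous, positive induced prior.

Their proof is a change of variables followed by a citation of the regular case of Watanabe's theory. The cited result contains the difficulty. The invariant $\nu$ is a limit of *expected* posterior variances, so asymptotic normality is not enough: one must also control the rare samples on which the posterior strays. The likelihood ratio seems to offer no help, since its expectation is one at every parameter, however far from the truth.

The posterior, however, is unchanged when the likelihood is multiplied by a function of the data. In this work we choose that function so that the expectation decays.

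**Contributions.**

1. We prove one inequality for the discounted likelihood (Lemma 1), using compactness and $e^{-t}\le 1-t+t^2$ for $|t|\le1$.
2. We derive the factorization principle from it (Theorem 1), under weaker assumptions than the original ones and without quoting any asymptotic theorem about posteriors or estimators.
3. We obtain the Bayesian generalization rate directly (Corollary 1). For completeness, we also prove the matching maximum-likelihood rate by a classical argument (Theorem 2).

## 2 PRELIMINARIES

**Data and model.** Observations $z_i=(x_i,y_i)$ are i.i.d. with law $q$. The model $p(y\mid x,w)$, $w\in\Theta$, has a prior probability $\varphi$, and $q(y\mid x)=p(y\mid x,w_0)$. Put

$$f(z,w)=\log\frac{q(y\mid x)}{p(y\mid x,w)},\qquad K(w)=\mathbb E_q f(z,w),\qquad L_n(w)=\prod_{i=1}^n e^{-f(z_i,w)}.$$

The posterior is proportional to $L_n\varphi$, and $\langle\cdot\rangle$, $\operatorname{Var}$, $\operatorname{Cov}$ refer to it. The symbol $\mathbb E$ averages over the sample and, unless $w$ is declared fixed, over a posterior draw $w$. The excess generalization loss of the predictive distribution is $G_n-S=-\mathbb E_q\log\langle e^{-f(z,w)}\rangle$.

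**The two invariants.** We use the definitions in the proof of Anonymous (2026). The threshold $\lambda$, its multiplicity $k$, and the singular fluctuation $\nu$ are given by

$$\int e^{-nK}d\varphi\sim \text{const}\cdot n^{-\lambda}(\log n)^{k-1},\qquad 2\nu=\lim_{n\to\infty}\mathbb E V_n,\qquad V_n=\sum_{i=1}^n\operatorname{Var} f(z_i,w).$$

**Target model.** Let $\Phi:\Theta\to\mathcal M$ map into a manifold of dimension $d=d_{\rm eff}$. Fix a chart in which $m_0=\Phi(w_0)$ is the origin, and let $\bar\varphi$ be the density of the image of $\varphi$. When the likelihood factors through $\Phi$, write $f(z,w)=\bar f(z,\Phi(w))$ and $K=\bar K\circ\Phi$.

**Standing assumptions.** Anonymous (2026) work under Watanabe's fundamental conditions. We need only the following consequences, which are checked in Appendix C. For some $F\in L^4(q)$:

- **(S1)** $\Theta$ is compact, $\Phi$ is continuous, and $\Phi(\Theta)$ contains a neighborhood of $m_0$. The function $f$ is continuous in $w$, $|f|\le F$, and $\mathbb E_qe^{-f(z,w)}=1$ for each $w$.
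- **(S2)** $\bar f(z,\cdot)$ is differentiable at $0$, with gradient $-s(z)$, and $|\bar f(z,m)|\le F(z)|m|$ for small $m$.
- **(S3)** The Fisher information $I=\mathbb E_q[ss^\top]$ satisfies $\bar K(m)=\frac12m^\top Im+o(|m|^2)$.

**Tools.** Besides the central limit theorem and basic integration theory, we use two facts. Nonnegative variables that converge in law, with means converging to the finite mean of the limit, are uniformly integrable (Billingsley, 1999, Theorem 3.6). For centered i.i.d. variables, expanding the power gives

$$\mathbb E(X_1+\dots+X_n)^4\le 3n^2\,\mathbb EX_1^4.\tag{1}$$

Positive constants $c,C$ do not depend on $n$ and may change from line to line. We take $n$ large throughout.

## 3 A RUNNING EXAMPLE: THE SCALAR NETWORK

Let $y\sim\mathcal N(a\cdot b,1)$, with $a,b$ ranging over the unit ball of $\mathbb R^H$ and truth $y\sim\mathcal N(0,1)$. The likelihood factors through $m=a\cdot b$. With $u=\sqrt n\,m$ and $\xi=n^{-1/2}\sum_i y_i$, it is $L_n=e^{\xi u-u^2/2}$. For fixed $u$,

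$$\mathbb E L_n=1,\qquad\text{whereas}\qquad \mathbb E\big[e^{-|\xi|}L_n\big]\le \mathbb E\big[e^{-\operatorname{sgn}(u)\xi}L_n\big]\le e^{1/2-|u|}.$$

The factor $e^{-|\xi|}$ cancels from the posterior, yet it gives the expected likelihood an integrable envelope. The next section supplies such a factor in general.

## 4 THE FACTORIZATION PRINCIPLE

**Theorem 1** (Factorization principle; Anonymous, 2026)**.** *Under the standing assumptions, suppose that*

- *(i) the likelihood depends on $w$ only through $\Phi(w)$;*
- *(ii) $I$ is positive definite, and $m_0$ is the only minimizer of $\bar K$;*
- *(iii) $\bar\varphi$ is continuous and positive at $m_0$.*

*Then $\nu=\lambda=d_{\rm eff}/2$, and $\lambda$ has multiplicity one.*

**Coordinates.** A change of chart replaces $I$ by a congruent matrix and multiplies $\bar\varphi$ by a continuous positive Jacobian. We may therefore take $I=\mathrm{Id}$. Choose $\delta>0$ so that the closed ball $|m|\le\delta$ lies in the chart and in $\Phi(\Theta)$, and so that on it $\bar\varphi$ is bounded, (S2) holds, and $|m|^2/4\le\bar K\le|m|^2$.

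Call $w$ *near* if $\Phi(w)$ lies in the open ball, and *far* otherwise. Let $m(w)$ be the coordinate of $\Phi(w)$ for near $w$, and one fixed vector of length $\delta$ for all far $w$. Set

$$u=\sqrt n\,m(w).$$

The function $|m(w)|$ is continuous. The far set is compact, and $K$ is continuous and positive on it. After enlarging $F$, we thus have on all of $\Theta$

$$|f(z,w)|\le F(z)|m(w)|,\qquad c|m(w)|^2\le K(w)\le C|m(w)|^2.\tag{2}$$

By (S2), $|s|\le F$, and dominated convergence gives

$$\eta_t(z):=\sup_{0<|m|\le t}\frac{|\bar f(z,m)+s(z)\cdot m|}{|m|}\longrightarrow0\quad\text{in }L^4(q)\text{ as }t\to0.\tag{3}$$

Since $\bar K=O(|m|^2)$, it follows that $\mathbb E_qs=0$. Write $\xi_n=n^{-1/2}\sum_is(z_i)$.

**Lemma 1** (Discounted likelihood)**.** *There are $\kappa>0$ and functions $A_n\ge0$ of the sample alone, with $\sup_n\mathbb EA_n^4<\infty$, such that for every fixed $w\in\Theta$,*

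$$\mathbb E\big[e^{-A_n}L_n(w)\big]\le e^{1-\kappa|u|}.\tag{4}$$

The proofs of Lemma 1 and Theorem 1 are in Appendix A. Inequality (4) is used twice. It bounds the fourth moment of $u$, and it is the envelope in the dominated convergence argument that identifies the posterior covariance.

**Remark 1** (Running example)**.** For the scalar network one can take $A_n=|\xi|$. In general, $A_n$ is the largest absolute value among finitely many normalized sums of bounded statistics.

**Corollary 1** (Bayesian generalization)**.** *Under the hypotheses of Theorem 1, $n\,\mathbb E[G_n-S]\to d_{\rm eff}/2$.*

The proof is in Appendix B.

## 5 MAXIMUM LIKELIHOOD

The companion result of Anonymous (2026) rests on classical maximum-likelihood theory for the target model. We give that argument in full, following Wald (1949) and Cramér (1946). It is independent of Theorem 1. It uses the customary second derivatives, which the fundamental conditions for the target model provide.

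**Theorem 2** (Maximum-likelihood generalization)**.** *Assume (S1)–(S3), (i) and (ii). Suppose $\bar f(z,\cdot)$ is $C^2$ on a fixed ball about $0$, with $\|\nabla^2\bar f\|\le F$ there. Then every measurable maximizer $\hat w_n$ of $L_n$ satisfies $n\,\mathbb EK(\hat w_n)\to d_{\rm eff}/2$.*

*Proof.* **Step 1: a likely event.** Fix $0<\epsilon<1/4$. Shrink $\delta$ so that $\bar K$ is within a factor $1\pm\epsilon$ of $|m|^2/2$ on the ball, and so that

$$\mathbb E_q\sup_{|m|\le\delta}\|\nabla^2\bar f(z,m)-\nabla^2\bar f(z,0)\|<\epsilon.$$

By (S3), $\mathbb E_q\nabla^2\bar f(z,0)=\mathrm{Id}$. By dominated convergence and compactness, finitely many open sets $U$ with $\mathbb E_q\inf_Uf>0$ cover the far set. Apply (1) and Markov's inequality to the sample means of these finitely many variables. Outside an event of probability $O(n^{-2})$, we get $L_n<1$ on the far set, and the sample mean of $\nabla^2\bar f$ is within $2\epsilon$ of $\mathrm{Id}$ throughout the ball.

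**Step 2: the score equation.** Outside that event $\hat w_n$ is near, because $L_n(w_0)=1$. Hence $m(\hat w_n)$ is a critical point of the target likelihood. Integrating the Hessian along the segment from $0$ gives $\xi_n=J\sqrt n\,m(\hat w_n)$ with $\|J-\mathrm{Id}\|\le2\epsilon$. Therefore $nK(\hat w_n)=(1+O(\epsilon))|\xi_n|^2/2$.

The exceptional event contributes $O(1/n)$ to $n\mathbb EK(\hat w_n)$, since $K$ is bounded. By (1), it contributes $o(1)$ to $\mathbb E|\xi_n|^2=d$. Let $n\to\infty$ and then $\epsilon\to0$. □

## 6 RELATED WORK

**Singular learning theory.** Theorem 1 and the passage to the pushforward prior are due to Anonymous (2026). The theory they invoke (Watanabe, 2009a; 2010) uses resolution of singularities, a functional central limit theorem, and moment bounds for suprema of an empirical process and its gradient. It is stated for a prior that is an analytic function times a smooth positive one. Our proof uses none of these tools and applies to a prior that is merely continuous at $m_0$, as in (iii).

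**Direct treatments of regular models.** Watanabe (2009b) computes $\lim\mathbb EV_n$ by a higher-order expansion about the posterior mode, assuming consistency and working with $O_p$ remainders. Watanabe (2018, Chapter 4) gives a textbook treatment by Taylor expansion. Ibragimov & Has'minskii (1981) obtain convergence of moments from large-deviation bounds for the likelihood-ratio field, and Yoshida (2021) streamlines that approach. Lemma 1 concerns one parameter value at a time, so we need no uniform control of a random field.

**Tests and the Bernstein–von Mises theorem.** The closest argument is the testing method of Schwartz (1965) and Le Cam (1973), as presented by van der Vaart (1998, Chapter 10). There one multiplies the likelihood by the acceptance indicator of a test, builds separate tests for nearby and distant alternatives, and obtains limits in probability. Our factor $e^{-A_n}$ is a soft version of that indicator. It handles all distances at once and never vanishes, so no samples are discarded and expectations can be bounded.

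Other ingredients are also borrowed. The exponential estimate is in the style of Hoeffding (1963). The Jensen bound on the normalizing constant is standard (Ghosal et al., 2000, Lemma 8.1). The uniform integrability of local likelihood ratios is Le Cam's contiguity argument. What we add is the single discount and the moment bound derived from it, a combination we have not seen elsewhere.

## 7 DISCUSSION

The factorization principle follows from one envelope for the expected likelihood. The fibers of $\Phi$ play no role, and the target model enters through its score at the truth.

Like the original theorem, ours assumes a compact parameter space, so untruncated Gaussian priors lie outside its scope. Compactness serves only to give (2) and the finite family of statistics in Lemma 1. It would be interesting to find discounts for unbounded network families.

## REFERENCES

Anonymous. Effective regularity: When point estimates generalize like the Bayesian posterior in singular models. Submission to ICLR 2027, 2026.

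Patrick Billingsley. *Convergence of Probability Measures*. Wiley, 2nd edition, 1999.

Harald Cramér. *Mathematical Methods of Statistics*. Princeton University Press, 1946.

Subhashis Ghosal, Jayanta K. Ghosh, and Aad W. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics*, 28(2):500–531, 2000.

Robert C. Gunning and Hugo Rossi. *Analytic Functions of Several Complex Variables*. Prentice-Hall, 1965.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

Lucien Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1(1):38–53, 1973.

Lorraine Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4:10–26, 1965.

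Aad W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

Abraham Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20(4):595–601, 1949.

Sumio Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009a.

Sumio Watanabe. Equations of states in statistical learning for a nonparametrizable and regular case. arXiv:0906.0211, 2009b.

Sumio Watanabe. Equations of states in singular statistical estimation. *Neural Networks*, 23(1):20–34, 2010. arXiv:0712.0653.

Sumio Watanabe. *Mathematical Theory of Bayesian Statistics*. CRC Press, 2018.

Nakahiro Yoshida. Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field. arXiv:2102.12460, 2021.

## APPENDIX

## A PROOF OF THE FACTORIZATION PRINCIPLE (THEOREM 1)

Let $\mu_n=n^{d/2}\varphi$. On the near set, the image of $\mu_n$ under $u$ has density

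$$b_n(u)=\bar\varphi(u/\sqrt n)\,\mathbf 1\{|u|<\delta\sqrt n\}.$$

These densities are uniformly bounded and converge pointwise to $b=\bar\varphi(0)>0$. The far set has mass at most $n^{d/2}$, and $|u|=\delta\sqrt n$ on it. Consequently, for every $a>0$,

$$\sup_n\int e^{-a|u|}\,d\mu_n<\infty,\qquad \mu_n(|u|\le1)\ge c.\tag{5}$$

**Step 1: the threshold.** By (2), (S3) and dominated convergence,

$$n^{d/2}\int e^{-nK}d\varphi=\int e^{-n\bar K(u/\sqrt n)}\,b_n(u)\,du+O(n^{d/2}e^{-cn})\longrightarrow b\,(2\pi)^{d/2}.$$

Thus $\lambda=d/2$, with multiplicity one.

**Step 2: the discount (proof of Lemma 1).** If $m(w)=0$, then $L_n(w)=1$ and (4) holds for any $A_n\ge0$. For other $w$, consider the centered function

$$g_w=\frac{e^{-f(\cdot,w)}-1}{|m(w)|}\in L^1(q).$$

Every sequence $g_{w_k}$ has a subsequence with a nonzero limit in $L^1(q)$. To see this, we may assume $w_k\to w$.

- If $m(w)\ne0$, then $g_{w_k}\to g_w\ne0$ by Scheffé's lemma.
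- If $m(w)=0$, we may assume $m(w_k)/|m(w_k)|\to v$. The function $e^{-f}-1+f$ is nonnegative with mean $K=O(|m|^2)$. So (3) gives $g_{w_k}\to s\cdot v$, which is nonzero because $I=\mathrm{Id}$.

Hence the family is totally bounded, and its norms are at least $3\kappa$ for some $\kappa>0$. Choose finitely many members $g^j$ such that each $g_w$ is within $\kappa$ of one of them. Define

$$\psi_j=\tfrac12\big(\operatorname{sgn}g^j-\mathbb E_q\operatorname{sgn}g^j\big),\qquad A_n=\max_j\Big|n^{-1/2}\sum_{i=1}^n\psi_j(z_i)\Big|.$$

Each $\psi_j$ is centered and bounded by $1$, so $\mathbb EA_n^4\le C$ by (1).

Fix $w$ and take $j$ with $\|g_w-g^j\|_1\le\kappa$. Then

$$\mathbb E_q[e^{-f}\psi_j]=\tfrac12|m(w)|\,\mathbb E_q[g_w\operatorname{sgn}g^j]\ge\tfrac12|m(w)|(3\kappa-\kappa)=\kappa|m(w)|.$$

By independence, and because $e^{-t}\le1-t+t^2$ for $|t|\le1$,

$$\mathbb E\big[e^{-A_n}L_n(w)\big]\le\Big(\mathbb E_q\big[e^{-f}e^{-\psi_j/\sqrt n}\big]\Big)^n\le\Big(1-\frac{\kappa|m(w)|}{\sqrt n}+\frac1n\Big)^n\le e^{1-\kappa|u|}.$$

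**Step 3: the fourth moment.** Let $H_n$ be the average of $-\log L_n$ under the prior conditioned on $|u|\le1$. By (2), it is a sum of $n$ i.i.d. terms bounded by $F(z_i)/\sqrt n$, each with mean $O(1/n)$. So $\mathbb EH_n^4\le C$ by (1). Jensen's inequality and (5) give $\int L_n\,d\mu_n\ge ce^{-H_n}$.

Put $Y=\kappa|u|/2-A_n-H_n$. By (4) and (5),

$$\mathbb Ee^{Y}=\mathbb E\,\frac{e^{-H_n}\int e^{\kappa|u|/2}\,e^{-A_n}L_n\,d\mu_n}{\int L_n\,d\mu_n}\le C\int e^{-\kappa|u|/2}\,d\mu_n\le C.$$

Now $\kappa|u|/2\le Y_++A_n+|H_n|$, and each term on the right has bounded fourth moment. Therefore

$$\mathbb E|u|^4\le C.\tag{6}$$

**Step 4: the posterior mean and covariance.** Fix $u\in\mathbb R^d$. Write $L_n(u)$ for the likelihood ratio at $m=u/\sqrt n$, and set $\Lambda_n(u)=e^{\xi_n\cdot u-|u|^2/2}$. The variable

$$\log\frac{L_n(u)}{\Lambda_n(u)}=\frac{|u|^2}2-\sum_{i=1}^n\Big(\bar f(z_i,u/\sqrt n)+\frac{s(z_i)\cdot u}{\sqrt n}\Big)$$

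has mean tending to $0$ by (S3) and variance tending to $0$ by (3). By the central limit theorem, $L_n(u)-\Lambda_n(u)\to0$ in probability, and $L_n(u)$ converges in law to a lognormal variable of mean one. Since $\mathbb EL_n(u)=1$, the sequence $L_n(u)$ is uniformly integrable.

Let $\omega_n=e^{-A_n-|\xi_n|^2}\le1$. Then $\omega_n\Lambda_n(u)\le e^{-|u|^2/4}$, and so

$$h_n(u):=\mathbb E\big[\omega_n\,|b_n(u)L_n(u)-b\Lambda_n(u)|\big]\longrightarrow0.$$

By (4), $h_n(u)\le Ce^{-\kappa|u|}+Ce^{-|u|^2/4}$. For any polynomial $P$, dominated convergence, together with (4) on the far set, gives

$$\mathbb E\Big[\omega_n\Big|\int P(u)L_n\,d\mu_n-b\int P\Lambda_n\,du\Big|\Big]\le\int|P|\,h_n\,du+o(1)\longrightarrow0.$$

As $1/\omega_n$ is bounded in probability, the difference of the two integrals tends to $0$ in probability. The function $\Lambda_n$ has integral at least $1$ and is proportional to the density of $\mathcal N(\xi_n,\mathrm{Id})$. Take $P$ of degree at most two and divide by the case $P=1$. Since $\xi_n$ is bounded in probability, we obtain

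$$\langle u\rangle-\xi_n\to0,\qquad\operatorname{Cov}(u)\to\mathrm{Id}\qquad\text{in probability}.\tag{7}$$

**Step 5: the singular fluctuation.** By symmetry of the sample, $\mathbb EV_n=\mathbb E\operatorname{Var}\big(\sqrt nf(z_1,w)\big)$. Write $s_1=s(z_1)$. For $0<t<\delta$,

$$\big|\sqrt nf(z_1,w)+s_1\cdot u\big|\le|u|\,\Big(\eta_t(z_1)+2F(z_1)\mathbf 1\{|u|>t\sqrt n\}\Big).$$

By (3) and (6), the second factor tends to $0$ in $L^4$ as $n\to\infty$ and then $t\to0$. By Cauchy–Schwarz and (6), the left side tends to $0$ in $L^2$. The seminorm $X\mapsto(\mathbb E\operatorname{Var}X)^{1/2}$ is at most the $L^2$ norm, so

$$(\mathbb EV_n)^{1/2}=\big(\mathbb E[s_1^\top\operatorname{Cov}(u)\,s_1]\big)^{1/2}+o(1).$$

By (6), $\operatorname{Cov}(u)$ is bounded in $L^2$, and $|s_1|^2$ is a fixed $L^2$ variable. Their product is therefore uniformly integrable, again by Cauchy–Schwarz. Now (7) gives

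$$\mathbb EV_n\longrightarrow\mathbb E|s_1|^2=\operatorname{tr}I=d.$$

Hence $\nu=d/2=\lambda$. □

## B PROOF OF THE GENERALIZATION RATE (COROLLARY 1)

Let $z\sim q$ be independent of the sample and of $w$. Put $s=s(z)$ and $\rho_n=\langle e^{-f(z,w)}\rangle$. The function $\chi(t)=t-1-\log t$ is convex and nonnegative, with $\chi(t)\sim(t-1)^2/2$ at $t=1$. Since $\mathbb E_q\rho_n=1$, we have $n\,\mathbb E[G_n-S]=\mathbb E[n\chi(\rho_n)]$.

**Step 1: the limit.** For fixed $z$ and $\epsilon>0$, (S1) and (S2) give

$$|e^{-f}-1-s\cdot m(w)|\le\epsilon|m(w)|+C_{z,\epsilon}|m(w)|^2.$$

By (6) and (7), $\sqrt n(\rho_n-1)-s\cdot\xi_n\to0$ in probability. Hence $n\chi(\rho_n)-\frac12(s\cdot\xi_n)^2\to0$ in probability. The variable $\frac12(s\cdot\xi_n)^2$ has mean $d/2$ and is bounded in $L^2$. It remains to show that $n\chi(\rho_n)$ is uniformly integrable.

**Step 2: uniform integrability.** By Jensen's inequality, $0\le n\chi(\rho_n)\le\langle X_n\rangle$, where $X_n=n\chi(e^{-f(z,w)})$. The difference $X_n-\frac12(s\cdot u)^2$ has three properties:

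- It tends to $0$ in probability, by (S2) and (6).
- Its mean is $\mathbb E[nK(w)-|u|^2/2]$, which tends to $0$ by (S3), (2) and (6).
- Its negative part is at most $\frac12(s\cdot u)^2$, which is bounded in $L^2$ by independence and (6).

So the difference tends to $0$ in $L^1$. Thus $X_n$ is uniformly integrable, and so are its conditional expectations $\langle X_n\rangle$. □

## C THE STANDING ASSUMPTIONS

This appendix checks that (S1)–(S3) add nothing to the original hypotheses.

Watanabe's conditions (2009a, Definition 6.1; 2010, (A.1)–(A.3)) provide a compact parameter space and a common support. They also provide a holomorphic extension of $f(z,\cdot)$ to a complex neighborhood of $\Theta$, bounded by some $F_0\in L^6(q)$, with

$$\mathbb E_q\Big[F_0^2\sup_{K(w)\le t}e^{-f(z,w)}\Big]<\infty\quad\text{for some }t>0.\tag{8}$$

**Condition (S1).** This is immediate. The compact set $\Phi(\Theta)$ contains a neighborhood of $m_0$ because, by (iii), $\bar\varphi$ is positive near $m_0$.

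**Condition (S2).** Anonymous (2026) apply Watanabe's theory to the target model. Under its conditions for that model, Cauchy's estimates give (S2), and the Hessian bound of Theorem 2, with $F=CF_0$.

**Condition (S3).** We have $\bar K=\mathbb E_q[e^{-\bar f}-1+\bar f]$. For each $z$, the integrand equals $\frac12(s\cdot m)^2+o(|m|^2)$. It is also at most $\frac12F^2|m|^2\max(1,e^{-\bar f})$. Dominated convergence and (8) give (S3).

**Remark 2** (Analyticity in $w$ alone)**.** One could read the original theorem as assuming analyticity only in $w$, with the target model merely having a score at $m_0$. Condition (S2) still holds with $F=CF_0$, so Theorem 1 covers this reading too.

For this remark only, we use division with bounds (Gunning & Rossi, 1965, Section II.D). Let $g_1,\dots,g_k$ be holomorphic on a neighborhood $U$ of a point $a$. Then there are a smaller neighborhood $U'$ and a constant $C$ such that
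$$|h|\le C\sup_U|h|\sum_j|g_j|\quad\text{on }U'$$
for every bounded holomorphic $h$ on $U$ whose germ at $a$ lies in the ideal generated by the $g_j$.

Discard a null set of $z$, and let $a\in\Phi^{-1}(m_0)$. The ring of germs at $a$ is Noetherian, so finitely many germs $g_j=f(z^j,\cdot)$ generate the ideal of all the $f(z,\cdot)$. Each $g_j$ is $O(|\Phi(w)|)$ on $\Theta$ near $a$, because the score at $z^j$ exists. Hence $|f(z,w)|\le CF_0(z)|\Phi(w)|$ on $\Theta$ near $a$. Finitely many such neighborhoods cover the compact fiber $\Phi^{-1}(m_0)$, and therefore the preimage of a small ball. This proves (S2).
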